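# A Cube-Root Law for the Speed-Step Margin of Vehicle Platoons under Neighbor-Average Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper determines, up to constant factors, how large a step in the leader's speed a heterogeneous nonlinear platoon can absorb under distributed model predictive control (DMPC) with the neighbor-average terminal constraint. The platoon starts in formation, has uniformly bounded vehicle parameters, and uses constant spacing and a fixed horizon of at least three steps. Its safety margin is the largest step size up to which all local problems stay feasible and no collision occurs. For every topology with a spanning tree rooted at the leader, the margin is at most a constant divided by an index built from hitting times of a random walk. A matching lower bound holds when the self-deviation weight dominates the tracking weights. Optimizing over weights and over topologies with $N$ followers and links of length at most $r$ gives the margin $\Theta(\min\{1,r/N^{1/3}\})$. For fixed $r$, this order is attained by making only the first $\lceil N^{1/3}\rceil$ followers of a predecessor-following platoon bidirectional, while the best undirected topologies give $\Theta(1/N)$. The best unidirectional topologies give $\Theta(1/N)$ for $r=1$, $\Theta(1/\sqrt N)$ for $r=2$, and $\Theta(\sqrt{(\log N)/N})$ for fixed $r\ge3$.

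*Index Terms*— Vehicle platoon, distributed model predictive control, recursive feasibility, communication topology, hitting time

## I. INTRODUCTION

Vehicle platooning requires a long chain of vehicles to follow a leader with limited actuation and local information. Distributed model predictive control (DMPC) suits this task, because each vehicle treats its own nonlinear dynamics and input bounds in a small optimization problem [1], [2]. The scheme of Zheng, Li, Li, Borrelli and Hedrick [1] does not require the followers to know the leader's set point. Each vehicle instead ends its predicted trajectory at the average of its neighbors' terminal outputs. Under a unidirectional topology, these outputs become correct within $N$ steps, where $N$ is the number of followers. Feasibility during those steps is assumed [1, Remark 8].

Later studies have modified the scheme. Bian *et al.* [3] replaced the average by a dynamic update law. For linear agents they proved recursive feasibility in a neighborhood of the equilibrium, whose size is not quantified. Qiang *et al.* [4] added spacing constraints. Shaham and Padır [5] allowed backward links in the cost, but excluded them from the terminal average in order to retain their feasibility argument. Their constant-spacing simulations show overshoot that grows along the platoon.

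Scaling with $N$ is better understood outside DMPC. Limits on disturbance attenuation are given in [6]–[8], and mistuned or spatially varying gains are known to improve linear nearest-neighbor platoons [9], [10]. These results do not describe the feasible region of a predictive controller. To our knowledge, the following question has not been studied: *how large a change of the leader's speed can the scheme of [1] absorb, and which topology makes this margin largest?*

This paper answers the question up to constant factors, for constant spacing, a fixed horizon $N_p\ge3$, uniformly bounded vehicle parameters, and a single speed step from formation. There are two contributions.

1) For every directed topology with a spanning tree rooted at the leader, the margins are characterized by two indices $\kappa$ and $\sigma$ of a random walk. Feasibility is kept for steps up to order $1/\kappa$, and feasibility without collision for steps up to order $1/\max\{\kappa,\sigma\}$. The upper bounds hold for all cost weights. The lower bounds hold under a local condition on the weights, and they come with convergence and need no feasibility assumption.

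2) The indices are optimized over topologies with links of length at most $r$. The best collision-free margin is $\Theta(\min\{1,r/N^{1/3}\})$. The best unidirectional margin is also found for all $N$ and $r$. In particular, a margin independent of $N$ needs range of order $N^{1/3}$, or of order $N^{1/2}$ if backward links are forbidden.

The case $r=1$ illustrates the result. The predecessor-following and the bidirectional topologies both have margin of order $1/N$. A short bidirectional head followed by a predecessor-following tail has margin of order $N^{-1/3}$, and no topology of fixed range has a better order.

Reading an averaging iteration as a random walk is classical. The quantity behind $\kappa$ was studied by Norris, Peres and Zhai [11] in their work on surprise probabilities; see [12] for recent progress. Those papers bound how concentrated a hitting time can be. Here the need is the opposite one: to spread the hitting time as widely as possible while adjacent vehicles keep nearly the same distribution.

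Section II gives the model, and Section III recalls the controller and defines its margins. Section IV relates the margins to the indices, and Section V optimizes the topology. Examples and conclusions follow in Sections VI and VII.

*Notation:* We write $\|y\|_Q=(y^TQy)^{1/2}$, and $\log$ is the natural logarithm. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $N$, $r$, the topology, the time or the step size. The relations $f\asymp g$ and $f=\Theta(g)$ mean $cg\le f\le Cg$.

## II. PLATOON MODELING AND CONTROL OBJECTIVE

### A. Nonlinear platoon model

The leader has index $0$. Follower $i\in\{1,\dots,N\}$ obeys the model of [1], written with lumped parameters:

$$
\begin{aligned}
s_i(t+1)&=s_i(t)+v_i(t)\Delta t,\\
v_i(t+1)&=v_i(t)+\beta_i\Delta t\,\big(T_i(t)-h_i(v_i(t))\big),\\
T_i(t+1)&=(1-\lambda_i)T_i(t)+\lambda_iu_i(t).
\end{aligned}\tag{1}
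$$

Here $s_i,v_i,T_i$ are position, speed and torque, and $\lambda_i$ is the ratio of $\Delta t$ to the powertrain lag. The torque $h_i(v)=\chi_iv^2+\chi_i'$ balances drag and rolling resistance. The input satisfies $u_i\in\mathcal U_i=[u_{\min,i},u_{\max,i}]$, and the output is $y_i=[s_i,v_i]^T$. A cruising speed $\bar v>0$ is fixed.

*Assumption 1:* The vectors $(\beta_i,\lambda_i,\chi_i,\chi_i',u_{\min,i},u_{\max,i})$ lie in a compact set independent of $N$, on which $\beta_i>0$, $\chi_i>0$, $0<\lambda_i\le1$ and $u_{\min,i}<h_i(\bar v)<u_{\max,i}$.

### B. Objective of platoon control

The desired gap is a constant $d_0>0$, with vehicle lengths removed from the coordinates. At $t=0$ the followers are in formation and the leader's speed steps by $\delta$:

$$
s_i(0)=-id_0,\quad v_i(0)=\bar v,\quad T_i(0)=h_i(\bar v),\qquad s_0(t)=(\bar v+\delta)\,t\Delta t. \tag{2}
$$

The objective is to keep all gaps positive and to achieve

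$$
v_i(t)\to\bar v+\delta,\qquad s_{i-1}(t)-s_i(t)\to d_0. \tag{3}
$$

### C. Model of communication topology

A topology $\mathbb G$ gives each follower $i$ a set $\mathbb I_i\subseteq\{0,\dots,N\}\setminus\{i\}$ of nodes that it hears. Let $\mathbb N_i=\mathbb I_i\setminus\{0\}$.

*Assumption 2:* $\mathbb G$ contains a spanning tree rooted at the leader.

Assumptions 1 and 2 are in force throughout. A topology has *range* $r$ if $|i-j|\le r$ whenever $j\in\mathbb I_i$. It is *unidirectional* if $j<i$ whenever $j\in\mathbb I_i$, and *undirected* if all links between followers are two-way. The predecessor-following (PF), two-predecessor-following (TPF) and bidirectional (BD) topologies have $\mathbb I_i=\{i-1\}$, $\{i-1,i-2\}$ and $\{i-1,i+1\}$, respectively, with nonexistent nodes omitted.

## III. THE DMPC SCHEME AND ITS MARGINS

### A. Local open-loop optimal control problem

The controller is that of [1], with horizon $N_p\ge3$. Superscripts $p$ and $a$ mark predicted and assumed trajectories, and $\tilde d_{i,j}=[(j-i)d_0,0]^T$.

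**Problem $\mathcal F_i$:** At time $t\ge1$, minimize

$$
\sum_{k=0}^{N_p-1}\Big(\|y_i^p-y_0^a-\tilde d_{i,0}\|_{Q_i}+\|u_i^p-h_i(v_i^p)\|_{R_i}+\|y_i^p-y_i^a\|_{F_i}+\sum_{j\in\mathbb N_i}\|y_i^p-y_j^a-\tilde d_{i,j}\|_{G_i}\Big), \tag{4}
$$

where all trajectories are evaluated at $(k|t)$. The constraints are the dynamics (1) from the current state, the bounds $u_i^p(k|t)\in\mathcal U_i$, and

$$
y_i^p(N_p|t)=\frac1{|\mathbb I_i|}\sum_{j\in\mathbb I_i}\big(y_j^a(N_p|t)+\tilde d_{i,j}\big),\qquad T_i^p(N_p|t)=h_i\big(v_i^p(N_p|t)\big). \tag{5}
$$

The weights are positive semidefinite, and $Q_i=0$ unless $0\in\mathbb I_i$.

### B. Algorithm and margins

At $t=0$ each follower plans to keep the speed $\bar v$ and applies $h_i(\bar v)$. At each $t\ge1$ it solves $\mathcal F_i$ and applies the first input. Its latest plan, continued at constant speed, serves as its assumed trajectory at the next step. The leader's assumed trajectory is its true one.

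A feasible $\mathcal F_i$ has a minimizer by compactness. A *run* is any evolution obtained by choosing minimizers. It is *feasible* if every $\mathcal F_i$ is feasible at every $t\ge1$. It is *safe* if, in addition, $s_{i-1}(t)>s_i(t)$ for all $i$ and $t$.

*Definition 1:* The *feasibility margin* $\delta_{\rm f}$ is the supremum of all $b\ge0$ such that every run with $|\delta|<b$ is feasible. The *safety margin* $\delta_{\rm s}$ is defined in the same way with safe runs.

## IV. MARGIN ANALYSIS OF THE DMPC SCHEME

This section solves the terminal recursion and then derives matching necessary and sufficient conditions on $\delta$.

### A. Terminal constraint analysis

We describe a plan made at time $t$ by its positions $z(n)$ at the absolute times $n\ge t$, including the constant-speed continuation. By (1), these positions determine everything else:

$$
v(n)=\frac{z(n+1)-z(n)}{\Delta t},\quad T(n)=h_i(v(n))+\frac{v(n+1)-v(n)}{\beta_i\Delta t},\quad u(n)=T(n)+\frac{T(n+1)-T(n)}{\lambda_i}. \tag{6}
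$$

Conversely, every sequence $z$ gives a solution of (1) through (6). Prescribing the state at time $n$ is equivalent to prescribing $z(n),z(n+1),z(n+2)$. The quantity $u(n)-h_i(v(n))$ is a polynomial in three consecutive speeds, and it vanishes when they are equal. Let $z_{i,t}$ be the plan chosen by follower $i$ at time $t$.

***Lemma 1.*** There are constants $v_{\max}$ and $a_{\max}$ that bound the absolute speed and acceleration of every feasible plan arising in a run. They do not depend on $N_p$ or on the weights.

**Proof.** Join the plan to the past motion. Since $T_i(0)\in\mathcal U_i$ and $0<\lambda_i\le1$, the torque stays in $\mathcal U_i$. Hence

$$
v(n+1)\le\sup_v\{v+\beta_i\Delta t\,(u_{\max,i}-h_i(v))\}<\infty .
$$

If $v(n)<0$ and $h_i(v(n))>u_{\max,i}$, the speed decreases strictly from then on. This is impossible, because the plan ends at constant speed. So the speed is bounded on both sides, uniformly by Assumption 1, and so are its increments. ∎

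Let $X_0,X_1,\dots$ be the random walk that moves from a follower $i$ to a uniformly chosen node of $\mathbb I_i$ and is absorbed at $0$. Let $\tau_i$ be its hitting time of $0$ from $i$, and put $p_i(t)=\Pr(\tau_i\le t)$. Then $p_0(t)=1$ for $t\ge0$, and for $i\ge1$,

$$
p_i(0)=0,\qquad p_i(t)=\frac1{|\mathbb I_i|}\sum_{j\in\mathbb I_i}p_j(t-1). \tag{7}
$$

*Definition 2:* The indices of $\mathbb G$ are

$$
\kappa=\max\Big\{1,\ \sup_{i,t\ge1}t\Pr(\tau_i=t)\Big\},\quad
\sigma=\max\Big\{1,\ \sup_{i,t\ge1}t\,|p_{i-1}(t)-p_i(t)|\Big\},\quad
\Lambda=\max\{\kappa,\sigma\}. \tag{8}
$$

They are finite, since $\Pr(\tau_i>t)$ decays geometrically under Assumption 2.

***Theorem 1.*** Suppose that all problems before time $t$ were feasible. Then (5) holds at time $t$ if and only if the plan coincides, for $n\ge t+N_p$, with the line

$$
\ell_{i,t}(n)=\big(\bar v+\delta p_i(t)\big)\,n\Delta t-id_0. \tag{9}
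$$

**Proof.** The initial plan is $\ell_{i,0}$, and the leader moves along $\ell_{0,t}$ for every $t\ge0$. By induction, $y_j^a(N_p|t)$ consists of the position and speed of $\ell_{j,t-1}$ at $n=t+N_p$. By (7), the average of the lines $\ell_{j,t-1}+(j-i)d_0$ over $j\in\mathbb I_i$ is $\ell_{i,t}$. The two conditions in (5) therefore prescribe the position, speed and zero acceleration of this line. ∎

Define $e_{i,t}=z_{i,t}-\ell_{i,t}$ and $e_{0,t}=0$. Since $s_i(t)=z_{i,t}(t)=z_{i,t-1}(t)$, Theorem 1 gives

$$
\delta\Delta t\;t\Pr(\tau_i=t)=e_{i,t-1}(t)-e_{i,t}(t), \tag{10}
$$

$$
s_{i-1}(t)-s_i(t)-d_0=\delta\Delta t\;t\big(p_{i-1}(t)-p_i(t)\big)+e_{i-1,t}(t)-e_{i,t}(t). \tag{11}
$$

**Remark 1.** The factor $t$ has a simple meaning. A vehicle that learns a fraction of the speed step at time $t$ must also make up that fraction of the distance $\delta t\Delta t$ accumulated so far.

### B. Necessary condition

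***Theorem 2.*** For every topology and all weights,

$$
\delta_{\rm f}\le C_0N_p^2/\kappa,\qquad \delta_{\rm s}\le C_0N_p^2/\Lambda, \tag{12}
$$

where $C_0$ depends only on $\Delta t$, $\bar v$, $d_0$ and the set in Assumption 1.

**Proof.** Consider a feasible run. The sequence $e_{i,t}(n)$ vanishes for $n\ge t+N_p$, and its second differences are at most $a_{\max}\Delta t^2$ in absolute value. Summing twice gives $|e_{i,t}(n)|\le a_{\max}N_p^2\Delta t^2$ for $n\ge t$. By (10),

$$
|\delta|\,t\Pr(\tau_i=t)\le2a_{\max}N_p^2\Delta t .
$$

The terminal speeds tend to $\bar v+\delta$, so also $|\delta|\le\bar v+v_{\max}$. This proves the first bound.

Now let $|\delta|<\delta_{\rm s}$. For given $i$ and $t$, choose the sign of $\delta$ that makes the first term on the right of (11) nonpositive. The gap is positive, so

$$
|\delta|\Delta t\;t\,|p_{i-1}(t)-p_i(t)|\le d_0+2a_{\max}N_p^2\Delta t^2 .
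$$

Together with the first bound, this proves the second. ∎

### C. Sufficient condition

*Assumption 3:* There are constants $0\le\theta<1$ and $0<f\le\bar f$, independent of $N$ and $\mathbb G$, such that $fI_2\le F_i\le\bar fI_2$, $0\le R_i\le\bar f$, and

$$
\|y\|_{Q_i}+|\mathbb N_i|\,\|y\|_{G_i}\le\theta\|y\|_{F_i}\qquad\text{for all }y\in\mathbb R^2. \tag{13}
$$

Every topology admits such weights. For example, take $F_i=16I_2$, $R_i=1$, $G_i=I_2/|\mathbb I_i|^2$, and $Q_i=I_2$ at the nodes that hear the leader. Then $\theta=1/2$ works.

***Theorem 3.*** Under Assumption 3, there are constants $c,C$ such that every run with $|\delta|\le c/\kappa$ is feasible, achieves (3), and satisfies

$$
|s_{i-1}(t)-s_i(t)-d_0|\le|\delta|\,(\sigma\Delta t+C\kappa)\qquad\text{for all }i,t. \tag{14}
$$

Consequently,

$$
\delta_{\rm f}\asymp1/\kappa,\qquad\delta_{\rm s}\asymp1/\Lambda. \tag{15}
$$

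The constants depend only on $N_p$, $\Delta t$, $\bar v$, $d_0$ and the data in Assumptions 1 and 3.

**Proof.** Fix a follower and drop its index. Put

$$
\varepsilon_t=\max_{n\ge t}|e_t(n)|,\qquad \eta_t=|\delta|\Delta t\,(t+N_p+2)\Pr(\tau=t).
$$

Then $|\ell_t(n)-\ell_{t-1}(n)|\le\eta_t$ for $0\le n\le t+N_p+2$, and $\eta_t\le C|\delta|\kappa$.

Split the cost (4) at time $t$ as $W(z)+D(z,z_{t-1})+P(z)$. Here $W$ collects the $R_i$ terms, $D$ the $F_i$ terms, and $P$ the rest. The function $D$ satisfies the triangle inequality, and (13) gives

$$
|P(z)-P(z')|\le\theta D(z,z'). \tag{16}
$$

Write $W_t=W(z_t)$ and $D_t=D(z_t,z_{t-1})$. Set $W_t=D_t=\eta_t=0$ for $t\le0$.

*Step 1: A candidate plan.* Define

$$
\hat z(n)=z_{t-1}(n)\quad(t\le n<t+N_p),\qquad \hat z(n)=\ell_t(n)\quad(n\ge t+N_p).
$$

This plan has the correct initial state because $N_p\ge3$, and it satisfies (5) by Theorem 1. It stays within $\varepsilon_{t-1}+\eta_t$ of $\ell_t$. By (6) and Assumption 1, there is a constant $\gamma>0$ such that its inputs lie in $\mathcal U_i$ whenever

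$$
|\delta|\le\gamma,\qquad\varepsilon_{t-1}+\eta_t\le\gamma. \tag{17}
$$

In Steps 2 and 3, suppose that (17) holds for all followers at times $1,\dots,t$. All problems up to time $t$ are then feasible.

*Step 2: A local dissipation inequality.* The plans $\hat z$ and $z_{t-1}$ differ by at most $\eta_t$ on $[t,t+N_p+2]$, and their speeds are bounded by Lemma 1. The input cost of $z_{t-1}$ over the current horizon is at most $W_{t-1}$, since the added last term is zero. Hence

$$
D(\hat z,z_{t-1})\le C\eta_t,\qquad W(\hat z)\le W_{t-1}+C\eta_t .
$$

By (16), $P(\hat z)-P(z_t)\le\theta D(\hat z,z_{t-1})+\theta D_t$. The cost of $z_t$ is at most that of $\hat z$, so

$$
W_t+(1-\theta)D_t\le W_{t-1}+C\eta_t. \tag{18}
$$

The same argument applies at all earlier times.

*Step 3: Contraction over one horizon.* For $1\le k\le t$ and $n\ge k$,

$$
|e_k(n)-e_{k-1}(n)|\le f^{-1/2}D_k+\eta_k .
$$

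For $n<k+N_p$ this follows from $F_i\ge fI_2$, and for larger $n$ both errors vanish. Also $e_{\max\{t-N_p,0\}}(n)=0$ for $n\ge t$.

Let $\bar D_t$ and $\bar\eta_t$ be the sums of $D_k$ and $\eta_k$ over $t-N_p<k\le t$. Telescoping gives $\varepsilon_t\le f^{-1/2}\bar D_t+\bar\eta_t$. Summing (18) over the same window therefore yields

$$
W_t+c_1\varepsilon_t\le W_{t-N_p}+C\bar\eta_t,\qquad c_1=(1-\theta)\sqrt f. \tag{19}
$$

The line $\ell_t$ has zero input cost, so (6) and Lemma 1 give $W_t\le C_1\varepsilon_t$. With $\rho=(1+c_1/C_1)^{-1}<1$, (19) implies $W_t\le\rho\,(W_{t-N_p}+C\bar\eta_t)$. Iterating this and substituting back into (19), we obtain

$$
\varepsilon_t\le C\sum_{k\ge0}\rho^k\,\bar\eta_{t-kN_p}\le C_2|\delta|\kappa. \tag{20}
$$

*Step 4: Conclusion.* Let $|\delta|\kappa\le c$ with $c$ small enough. Then (17) holds at time $1$ because $\varepsilon_0=0$, and (20) at time $t$ implies (17) at time $t+1$. By induction the run is feasible and (20) always holds. Inserting (20) into (11) gives (14).

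Since $\eta_t\to0$, the first inequality in (20) shows that $\varepsilon_t\to0$. Together with $t\Pr(\tau_i>t)\to0$, this gives (3). Finally, the right side of (14) is below $d_0$ when $|\delta|\Lambda$ is small enough, and Theorem 2 completes (15). ∎

**Remark 2.** Inequality (18) involves no other vehicle, which is why the constants are the same for all topologies. It uses the fact that the norms in (4) are not squared, in the spirit of exact penalty methods [13].

**Remark 3.** The stability conditions of [1], [3], [5] compare $F_i$ with the weights of the nodes that hear $i$, whereas (13) uses the node's own weights. Both kinds of condition can be met by making $Q_i$ and $G_i$ small. The simulation weights of [1] have $Q_1=F_1$ and do not satisfy (13), so only Theorem 2 applies to them.

## V. OPTIMAL COMMUNICATION TOPOLOGIES

By Theorems 2 and 3, maximizing the safety margin is equivalent, up to constants, to minimizing $\Lambda$. We first prove lower bounds on the indices and then construct topologies that attain them. Before Corollary 1, all constants in this section are absolute.

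### A. Limits imposed by the range

***Theorem 4.*** Let $\mathbb G$ have range $r$.

a) In all cases, $N\le169\,r^3\kappa\sigma^2$.

b) If $\mathbb G$ is unidirectional, then $N\le Cr^2\kappa\sigma\log(2\kappa)$.

c) If $\mathbb G$ is undirected, then $N\le18\,r^3\sigma$.

**Proof.** We use $\tau_N\ge N/r$ and the following consequences of (8), valid for $t\ge1$:

$$
\Pr(\tau_i=t)\le\kappa/t,\qquad|p_i(t)-p_j(t)|\le|i-j|\,\sigma/t. \tag{21}
$$

*a)* Let $t_*$ be the least $t$ with $p_N(t)\ge1/2$, so that $t_*\ge N/r$. Put $L=\lceil32r^2\sigma^2\rceil$. If $t_*\le L$, the claim holds. Otherwise, start the walk at $N$ and define

$$
M_k=p_{X_k}(t_*-1-k),\qquad0\le k\le k_*:=t_*-1-L .
$$

By (7), this is a martingale, and $M_0<1/2$. Given $X_k$, the variable $M_{k+1}$ lies in an interval of length $2r\sigma/(t_*-2-k)$, by (21). Summing the conditional variances gives

$$
\operatorname{Var}M_{k_*}\le r^2\sigma^2\sum_{j\ge L}j^{-2}\le\frac{2r^2\sigma^2}{L}\le\frac1{16}.
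$$

On the event $\{\tau_N\le k_*\}$ we have $M_{k_*}=1$. Chebyshev's inequality therefore gives $p_N(k_*)\le1/4$, and so

$$
\frac14\le\Pr(t_*-L\le\tau_N\le t_*)\le\frac{(L+1)\kappa}{t_*-L}.
$$

Thus $N/r\le t_*\le L+4(L+1)\kappa\le169\,r^2\sigma^2\kappa$.

*b)* Run two independent walks from $N$, and mark the second by primes. Put $\mu=\mathrm E\tau_N$ and $\Psi=\mathrm E|\tau_N-\tau_N'|$. We bound $\Psi$ from both sides.

Let $Y_n$ be the first position of the walk that is at most $n$, and let $Z_n$ be the number of nodes of $\{1,\dots,n\}$ that it visits. Then $Z_0=0$, $Z_N=\tau_N$ and $n-r<Y_n\le n$. Given $Y_n=j$, the variable $Z_n$ has the law of $\tau_j$. Consider the increment

$$
|Z_n-Z_n'|-|Z_{n-1}-Z_{n-1}'| .
$$

It vanishes unless exactly one walk visits $n$. If $Y_n=n$ and $Y_n'=j<n$, it equals $+1$ when $Z_n'<Z_n$ and $-1$ otherwise. Its conditional mean is then $2\,\mathrm E\,p_j(\tau_n-1)-1$.

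Put $b=2r\sigma$ and $\varphi(k)=\min\{1,b/k\}$. By (21), $p_j(k-1)\le p_n(k-1)+\varphi(k)$ for all $k\ge1$. Moreover, $\mathrm E\,p_n(\tau_n-1)\le1/2$, because this is the probability that an independent copy of $\tau_n$ is strictly smaller than $\tau_n$. The conditional mean is therefore at most $2\,\mathrm E\varphi(\tau_n)$. Adding the symmetric case and summing over $n$ gives

$$
\Psi\le4\,\mathrm E\sum_{n=1}^N\mathbf 1\{Y_n=n\}\,\varphi(Z_n)=4\,\mathrm E\sum_{k=1}^{\tau_N}\varphi(k)\le8b\log\Big(1+\frac\mu b\Big). \tag{22}
$$

The last step uses $\varphi(k)\le2b/(b+k)$ and Jensen's inequality.

For the other side, let $t\ge8\kappa$. At most $3t/(8\kappa)$ integers lie within $t/(8\kappa)$ of $t$, and each is at least $7t/8$. By (21), $\tau_N'$ takes one of these values with probability at most $3/7$. Hence $\mathrm E|\tau_N'-t|\ge t/(14\kappa)$. Averaging over $t=\tau_N$ gives

$$
\Psi\ge\frac{\mu-8\kappa}{14\kappa}. \tag{23}
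$$

With $x=\mu/b$, (22) and (23) imply $x\le4\kappa+112\kappa\log(1+x)$. Since $\log(1+x)\le\sqrt x$, we first get $x\le C\kappa^2$, and substituting this back gives $x\le C\kappa\log(2\kappa)$. The claim follows from $N\le r\mu=2r^2\sigma x$.

*c)* By (21) with $j=0$, the walk from any node is absorbed within $\lceil2N\sigma\rceil$ steps with probability at least $1/2$. Hence $\mathrm E\tau_i\le6N\sigma$ for all $i$.

Let $\mathcal M$ be the transition matrix restricted to the followers. The nonnegative matrix $(I-\mathcal M)^{-1}$ has row sums $\mathrm E\tau_i$, so every eigenvalue of $I-\mathcal M$ has modulus at least $1/(6N\sigma)$. For an undirected topology, the least eigenvalue is

$$
\min_{x\ne0,\ x_0=0}\ \frac{\sum_{\text{links }\{i,j\}}(x_i-x_j)^2}{\sum_{i\ge1}|\mathbb I_i|\,x_i^2}.
$$

There are at most $Nr$ links, so the choice $x_i=i$ bounds this by $Nr^3/(N^3/3)$. Comparing the two bounds proves the claim. ∎

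### B. A bidirectional head with a predecessor-following tail

For $1\le m\le N$, define the *hybrid topology* $\mathbb H_{N,m}$ by

$$
\mathbb I_i=\{i-1,i+1\}\quad(i<m),\qquad\mathbb I_i=\{i-1\}\quad(i\ge m).
$$

It has range one. The case $m=1$ is PF, and the case $m=N$ is BD.

***Lemma 2.*** The hybrid topology satisfies

$$
\kappa\le2+16(N-m)/m^2,\qquad\sigma\le\max\{4m,\kappa\}. \tag{24}
$$

**Proof.** Let $S_t$ be simple random walk on the integers, started at $0$. It first reaches $a\ge1$ at time $t$ with probability $f_a(t)=(a/t)\Pr(S_t=a)$ [14, Vol. I, Ch. III].

By unimodality, each of the $a+1$ points $-a,-a+2,\dots,a$ has probability at least $\Pr(S_t=a)$. This gives $f_a(t)\le1/t$. At least $a/2$ of these points have modulus at least $a/2$, and $\Pr(|S_t|\ge a/2)\le4t/a^2$. This gives $f_a(t)\le8/a^2$.

On $\{0,\dots,m\}$, the walk of $\mathbb H_{N,m}$ is simple random walk on $\{0,\dots,2m\}$, absorbed at both ends and folded at $m$. Hence $\Pr(\tau_i=t)\le f_i(t)+f_{2m-i}(t)$ for $1\le i\le m$, and so

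$$
\Pr(\tau_i=t)\le2/t\quad(i\le m),\qquad\Pr(\tau_m=t)\le16/m^2. \tag{25}
$$

For $i>m$, $\tau_i$ has the law of $\tau_m+i-m$. Writing $t=(t-i+m)+(i-m)$ and using both parts of (25) proves the bound on $\kappa$.

Fix $t\ge1$ and let $g_i=p_{i-1}(t)-p_i(t)$. By (7),

$$
g_i=\Pr(\tau_i=t+1)\quad(i\ge m),\qquad g_i=g_{i+1}+2\Pr(\tau_i=t+1)\quad(i<m). \tag{26}
$$

Thus $0\le g_i\le\kappa/t$ for $i\ge m$, and $0\le g_i\le4m/t$ for $i<m$. ∎

**Remark 4.** The head spreads the speed step over about $m^2$ samples, at the price of spacing errors of order $m|\delta|$. The tail then makes up a distance of order $N|\delta|$ in portions of order $N|\delta|/m^2$. The two effects balance at $m=\lceil N^{1/3}\rceil$, where $\Lambda\le18N^{1/3}$. The mean delay is $\mathrm E\tau_N=N+m^2-m$, which is asymptotically the same as under PF.

### C. Braided unidirectional topologies

Without backward links, the hitting time can be spread by interleaving two chains of different lengths.

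***Lemma 3.*** Let $M\ge2$ be a power of two and let $K\ge1$ be an integer. There is a unidirectional topology of range $3$, with $|\mathbb I_i|\le2$ and at least $2^KM$ followers, such that

$$
\kappa\le C\,2^K/K,\qquad\sigma\le C\,(M+2^K/K). \tag{27}
$$

**Proof.** A *cell of offset* $q\ge2$, attached to the current last node $a$, consists of the nodes $a+1,\dots,b$, where $b=a+3(q-1)$. Among the nodes strictly between $a$ and $b$, those congruent to $a$ modulo $3$ form one strand, and the others form a second strand. Each of these nodes hears only the nearest node ahead of it in its own strand, or $a$ if there is none. Node $b$ hears $b-3$ and $b-1$.

The walk from $b$ reaches $a$ in $q-1$ or $2q-1$ steps, with equal probability. So the cell adds to the hitting time a constant and an independent term $q\zeta$, where $\zeta$ is a fair $\{0,1\}$ variable.

For $a\le i\le b$, the time $\tau_i$ is at most $b$, and it equals $\tau_a$ plus an independent delay in $[0,2q]$. Let $\alpha=\max_t\Pr(\tau_a=t)$. The cell therefore contributes at most

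$$
b\alpha\ \text{ to }\kappa,\qquad 2qb\alpha\ \text{ to }\sigma. \tag{28}
$$

Starting at the leader, attach cells of offsets $2,4,8,\dots,M$. For the cell of offset $q$ we have $\alpha=2/q$ and $b\le6q$, so its contributions are at most $12$ and $24M$. After these cells, the hitting time is a constant plus a variable $U$ that is uniform on $\{0,2,\dots,2M-2\}$.

Next attach stages $k=1,\dots,K$. Stage $k$ consists of $\lceil2^kM/q_k\rceil$ cells of offset

$$
q_k=\lceil kM2^{-k}\rceil+1\in[2,2M].
$$

It has between $2^kM$ and $6\cdot2^kM$ nodes, and its squared offsets sum to at least $2^kMq_k\ge kM^2$. In particular, $b\le12\cdot2^kM$ throughout stage $k$.

We claim that $\alpha\le C/(kM)$ in stage $k$. For $k=1$ this follows from the term $U$. For $k\ge2$, write $\tau_a=\text{const}+U+S$. Here $S$ is a sum of independent centered terms bounded by $M$, and its variance satisfies $\Sigma^2\ge k(k-1)M^2/8$. By the Berry–Esseen theorem [14, Vol. II, Ch. XVI], the distribution function of such a sum is within $CM/\Sigma$ of that of a centered normal variable with variance $\Sigma^2$. So $S$ gives mass at most $CM/\Sigma\le C/k$ to any interval of length $2M$. Averaging over the $M$ values of $U$ proves the claim.

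By (28), stage $k$ contributes at most $C2^k/k$ to $\kappa$ and at most $C(M+2^k/k)$ to $\sigma$. Since $2^k/k$ is nondecreasing on the positive integers, (27) follows. ∎

### D. Use of longer links

***Lemma 4.*** Let $\mathbb G$ have $n$ followers, range $3$, $|\mathbb I_i|\le2$, and indices $\kappa,\sigma$. For every integer $w\ge1$, there is a topology $\mathbb G^{(w)}$ with $3wn+2w$ followers and range $12w$ whose indices satisfy

$$
\kappa'\le3\kappa,\qquad\sigma'\le2\kappa+2\sigma/w. \tag{29}
$$

It is unidirectional if $\mathbb G$ is.

**Proof.** Arrange the followers in consecutive groups $B_0,A_1,B_1,\dots,A_n,B_n$, with $|B_i|=2w$ and $|A_i|=w$. The links are as follows.

- Each member of $B_0$ hears only the leader.
- For $i\ge1$, the $k$th member of $B_i$ hears the $k$th member of each $B_j$ with $j\in\mathbb I_i$.
- The $k$th member of $A_i$ hears $2w$ distinct vehicles: $2(w-k)$ members of $B_{i-1}$, and a further $2k/|\mathbb I_i|$ members of each $B_j$ with $j\in\mathbb I_i$.

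All links have length at most $12w$, and there are no backward links if $\mathbb G$ has none. Every member of $B_i$ has the hitting-time distribution function $p_i(t-1)$. By (7), the $k$th member of $A_i$ has the distribution function

$$
\Big(1-\frac kw\Big)p_{i-1}(t-2)+\frac kw\,p_i(t-1),
$$

where $p_j(t)=0$ for $t<0$. These laws are mixtures of the original ones delayed by at most two steps, so $\kappa'\le3\kappa$.

For $t\ge1$, the functions of two adjacent vehicles agree unless the rear vehicle belongs to some $A_i$. In that case they differ by at most

$$
\Pr(\tau_{i-1}=t-1)+\frac1w\,|p_{i-1}(t-1)-p_i(t-1)|\le\frac{2\kappa+2\sigma/w}{t}.
$$

This proves the bound on $\sigma'$. ∎

### E. Optimal orders

Let $\Lambda_{\rm all}(N,r)$, $\Lambda_{\rm uni}(N,r)$ and $\Lambda_{\rm und}(N,r)$ be the minimum of $\Lambda$ over all, over unidirectional, and over undirected topologies with $N$ followers and range $r$.

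***Theorem 5.*** For all integers $N,r\ge1$, with $\nu=2+N/r^2$,

$$
\Lambda_{\rm all}(N,r)\asymp\max\Big\{1,\frac{N^{1/3}}r\Big\}, \tag{30}
$$

$$
\Lambda_{\rm uni}(N,r)\asymp
\begin{cases}
N,&r=1,\\
\sqrt N,&r=2,\\
\sqrt{\nu/\log\nu},&r\ge3,
\end{cases}\tag{31}
$$

$$
\frac N{18r^3}\le\Lambda_{\rm und}(N,r)\le4N. \tag{32}
$$

**Proof.** If the first $N$ followers of a larger topology hear no later vehicle, the later vehicles can be deleted without increasing the indices. We call this truncation.

*Proof of (30).* The lower bound follows from Theorem 4a) and $\Lambda\ge1$. For the upper bound, let $m=\lceil N^{1/3}\rceil$ and $r'=\min\{r,N^{1/3}\}$. We must achieve $\Lambda\le CN^{1/3}/r'$. If $r'<12$, the topology $\mathbb H_{N,m}$ does so.

Otherwise, put $w=\lfloor r'/12\rfloor$ and $n=\lceil N/w\rceil\ge m$, and apply Lemma 4 to $\mathbb H_{n,m}$. All backward links lie among the first $3wm+2w\le N$ followers, so truncation is allowed. By (24) and (29),

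$$
\Lambda\le C\Big(1+\frac n{m^2}+\frac mw\Big)\le C\,\frac{N^{1/3}}{r'}.
$$

*Proof of (31) for $r\ge3$.* Theorem 4b) and $\Lambda\ge1$ give $\Lambda^2\log(2\Lambda)\ge c\nu$. Hence $\Lambda\ge c\sqrt{\nu/\log\nu}$.

For the upper bound, put $w=\max\{1,\lfloor r/12\rfloor\}$, and let $K$ be the least positive integer with $4^K/K\ge N/w^2$. Then $4^K/K\asymp\nu$ and $K\asymp\log\nu$. Let $M$ be the least power of two with $M\ge w2^K/K$. The topology of Lemma 3 has at least $2^KM\ge N/w$ followers. Apply Lemma 4 to it if $r\ge12$, and in either case truncate to $N$ followers. By (27) and (29),

$$
\Lambda\le C\Big(\frac Mw+\frac{2^K}K\Big)\le C\,\frac{2^K}K\le C\sqrt{\frac\nu{\log\nu}}.
$$

*Proof of (31) for $r\le2$.* For $r=1$ the only topology is PF. It has $\tau_i=i$, so $\kappa=\Lambda=N$.

For $r=2$, let $\mu_i=\mathrm E\tau_i$ and $\xi_i=\mu_i-\mu_{i-1}$. Then $\xi_1=1$ and $\xi_i=1-\omega_i\xi_{i-1}$, where $\omega_i$ is the probability of moving from $i$ to $i-2$. Hence $0\le\xi_i\le1$. The martingale $\mu_{X_k}+\min\{k,\tau_N\}$ therefore has increments of conditional variance at most $1/4$, and it equals $\tau_N$ at $k=N$. So $\operatorname{Var}\tau_N\le N/4$. By Chebyshev's inequality, some value of $\tau_N$ has probability at least $1/(4\sqrt N)$. Since $\tau_N\ge N/2$, we get $\kappa\ge\sqrt N/8$.

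TPF attains this order. Its hitting time $\tau_i$ is the first $t$ at which a sum of $t$ independent uniform $\{1,2\}$ variables is at least $i$. At that time the sum is $i$ or $i+1$. A symmetric binomial law with $t$ trials has atoms at most $1/\sqrt t$, so $\Pr(\tau_i=t)\le2/\sqrt t$. Since $\tau_i\le N$, this gives $\kappa\le2\sqrt N$. Using the same variables for all $i$ gives $\tau_{i-1}\le\tau_i\le\tau_{i-1}+1$. Thus $0\le p_{i-1}(t)-p_i(t)\le\Pr(\tau_i=t+1)$, and $\sigma\le\kappa$.

*Proof of (32).* Use Theorem 4c) and Lemma 2 with $m=N$. ∎

***Corollary 1.*** Fix $N_p\ge3$, $\Delta t$, $\bar v$, $d_0$ and the set in Assumption 1. The supremum of $\delta_{\rm s}$ over all weights and all topologies of range $r$ is

$$
\Theta\big(\min\{1,\ r/N^{1/3}\}\big).
$$

Over unidirectional topologies it is $\Theta(1/\Lambda_{\rm uni}(N,r))$, with $\Lambda_{\rm uni}$ given by (31). Over undirected topologies it lies between $c/N$ and $Cr^3/N$.

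**Proof.** The upper bounds follow from Theorems 2 and 5. The lower bounds follow from Theorems 3 and 5, with the weights given after Assumption 3. ∎

**Remark 5.** By Theorem 2, tolerating all steps up to a fixed size requires $N_p\ge c\sqrt\Lambda$. This means $N_p\ge c\sqrt N$ under PF, and $N_p\ge cN^{1/6}/\sqrt r$ under any topology of range $r$. The horizon is independent of $N$ in the stability analysis of [1] because feasibility is assumed there. We do not claim that these horizon bounds are sharp.

## VI. EXAMPLES

Table I lists the orders of the margins under Assumption 3 and a fixed horizon. The topologies PLF and TPLF are PF and TPF with an added link from the leader to every follower. Their walks are absorbed with probability at least $1/3$ at each step, so their indices are bounded. The other rows follow from Section V, with Theorem 4 giving the lower bounds on $\kappa$ for the braided and hybrid topologies.

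TABLE I. ORDERS OF THE MARGINS FOR LARGE $N$

| Topology | Range | $\delta_{\rm f}$ | $\delta_{\rm s}$ |
|---|---|---|---|
| PF | 1 | $1/N$ | $1/N$ |
| BD | 1 | $1$ | $1/N$ |
| TPF | 2 | $N^{-1/2}$ | $N^{-1/2}$ |
| Braided, as in Theorem 5 | 3 | $\sqrt{(\log N)/N}$ | $\sqrt{(\log N)/N}$ |
| Hybrid, $m=\lceil N^{1/3}\rceil$ | 1 | $N^{-1/3}$ | $N^{-1/3}$ |
| PLF, TPLF | $N$ | $1$ | $1$ |

The BD row shows that feasibility and safety can scale very differently. This is true of all undirected topologies of fixed range. By [11, Theorem 1.2], hitting times of random walk on a connected simple graph with $n\ge2$ vertices satisfy $\Pr(\tau=t)\le4e(\log n)/t$. Under Assumption 3, every undirected topology therefore has $\delta_{\rm f}\ge c/\log(N+1)$, while $\delta_{\rm s}\le Cr^3/N$.

The indices already differ at $N=7$, the size simulated in [1].

- PF has $\Lambda=7$.
- For TPF, recursion (7) gives $\Lambda=5\Pr(\tau_7=5)=5/2$.
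- For $\mathbb H_{7,3}$, we have $\Pr(\tau_i=i+2k)=\frac14(\frac34)^k$ for $i\ge2$ and $k\ge0$. This gives $\kappa=7/4$. Also $\max_tt\Pr(\tau_1>t)=27/16$, so (26) gives $\Lambda=7/4$.

Thus two backward links reduce the index of PF by a factor of four, which is more than the six additional forward links of TPF achieve. These are exact values of the index; they determine the margins only up to the constants in (15).

## VII. CONCLUSIONS

This paper has characterized the speed-step margins of neighbor-average DMPC through the hitting times of a random walk, for constant spacing, a fixed horizon and uniformly bounded vehicle parameters. The upper bounds hold for all weights, and they are attained up to constants when the self-deviation weight dominates. The best safety margin with range $r$ has order $\min\{1,r/N^{1/3}\}$. At fixed range, a short bidirectional head attains this order, and no unidirectional or undirected topology does.

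These limits belong to the averaging terminal constraint, and they are not claimed for other platoon controllers. The sharp dependence on the horizon, the margins for weights that violate (13), and the effect of sustained leader maneuvers or packet loss remain to be determined.
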